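# Maximum Likelihood for Sparse Markov Random Fields Needs Correlation Decay Only at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal gradient (SPG) fits an $\ell_1$-regularized binary Markov random field by estimating gradients with Gibbs sampling. Its known guarantees require the sampler to mix at every iterate. We prove that a condition on the solution alone is enough. If the estimator has bounded degree, bounded weights and coupling independence, a standard form of correlation decay, then it can be computed in polynomial time. The data are arbitrary, the graph is unknown, and only first and second moments are used. This class of models is not convex, and inference is NP-hard in its convex hull. We construct a polynomial-time substitute for the gradient that remains valid there. Its error is one-sided, verifiable, and at most a small multiple of the squared distance to the solution.

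## 1 INTRODUCTION

The $\ell_1$-regularized maximum likelihood estimator (MLE) of a Markov random field (MRF) solves a convex program whose gradient requires inference. No efficient algorithm maps moments to parameters in general unless NP = RP (Bresler et al., 2014; Montanari, 2015). However, a fitted model is mainly useful when inference in it is easy. It is natural to ask whether learning is also easy in that case.

Existing guarantees need more than this.

- Analyses of SPG depend on mixing at all iterates (Honorio, 2012; Atchadé et al., 2017).
- Geng et al. (2018) make the gradient error verifiable through the Dobrushin influence matrix of the current iterate. Their method, TAY, can proceed only while that matrix certifies convergence.
- Domke (2015) projects onto a prescribed convex set of rapidly mixing models.
- General maximum entropy algorithms use a counting oracle at every parameter they visit (Singh and Vishnoi, 2014).

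Other methods avoid inference by changing the estimator. Convex surrogates for the likelihood introduce a bias (Wainwright, 2006). Nodewise methods work at all temperatures, but assume that the data come from a model in the class (Bresler, 2015; Wu et al., 2019). They also use more than the sufficient statistics. Jayakumar et al. (2026) reduce their input to moments of order $O(\text{width}+\log(1/\text{accuracy}))$ and ask how low the order can be.

We show that **correlation decay at the MLE suffices to compute the MLE in polynomial time** (Theorem 4). Nothing is assumed about the iterates, the regularization path, or the growth of the graph. To our knowledge, this is new even when the MLE satisfies Dobrushin's condition, with influences that depend on the fields as in Geng et al. It also shows that moments of order two are computationally sufficient for every coupling independent model of bounded degree and width.

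The main step is a gradient oracle (Section 4). It tests each variable locally, samples the variables that pass, and solves a convex relaxation on the rest. Section 5 outlines its analysis, and Section 6 turns it into a learning algorithm. The remaining proofs are in the Supplements.

## 2 BACKGROUND

### 2.1 $\ell_1$-Regularized Discrete MRF

For $x\in\{0,1\}^p$, let $\psi(x)=(x_ix_j)_{i\le j}\in\{0,1\}^m$ and
$$P_\theta(x)=\exp\big(\theta^\top\psi(x)-A(\theta)\big).$$
Let $\hat\mu\in[0,1]^m$ be the input, usually the sample mean of $\psi$. The estimator $\hat\theta$ minimizes
$$g(\theta)=A(\theta)-\theta^\top\hat\mu+h(\theta),\qquad h(\theta)=\lambda\|\theta\|_1,$$
over $\Theta$, which is $\mathbb R^m$ or a box $[-L,L]^m$. We take $0\le\lambda\le1$, since larger values give $\hat\theta=0$.

We also view $\theta$ as a symmetric matrix with rows $\theta_i$, and write $\theta=\theta^{\rm diag}+\theta^{\rm off}$. The support of $\theta^{\rm off}$ is the *graph* of $\theta$, and $\max_i\|\theta_i\|_1$ is its *width*. Distances are measured by
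$$\|\theta\|_{1,2}=\Big(\sum_i\|\theta_i\|_1^2\Big)^{1/2}\ \ge\ \|\theta\|_2 .$$

A *pinning* $\tau$ assigns values to some variables and leaves the others *free*. The conditional law is $P^\tau_\theta$. We write $W(Q,Q')$ for the least expected Hamming distance under a coupling of $Q$ and $Q'$. Equivalently, it is the largest difference between their expectations of a 1-Lipschitz function.

### 2.2 Stochastic Proximal Gradient

On a convex domain $\mathcal D$, SPG starts at any $\theta^{(1)}\in\mathcal D$ and iterates
$$\theta^{(t+1)}=\arg\min_{\theta\in\mathcal D}\Big\{(\tilde\mu_t-\hat\mu)^\top\theta+h(\theta)+\frac{\|\theta-\theta^{(t)}\|_2^2}{2\alpha}\Big\}.\tag{1}$$
Usually $\tilde\mu_t$ is a Gibbs sampling estimate of $\nabla A(\theta^{(t)})$. Our domains make (1) an explicit second-order cone program, which we treat as solved exactly.

## 3 MOTIVATION

### 3.1 Setup and Assumptions

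Fix integers $d\ge2$ and $M\ge1$, and a number $\beta\ge1$.

**Definition 1.** The class $\mathcal G$ consists of all $\theta$ of degree at most $d$ and width at most $\beta$ that are *$M$-coupling independent*. This means that for every pinning $\tau$ and every free variable $v$,
$$W\big(P_\theta^{\tau,x_v=0},P_\theta^{\tau,x_v=1}\big)\le M .$$

In words, changing one variable changes a bounded number of others on average. The term is due to Chen and Zhang (2023). The property holds with $M=\lceil1/c\rceil$ if the Dobrushin matrix has column sums at most $1-c$. It also follows from contractive couplings of block dynamics (Blanca et al., 2022), and holds for antiferromagnetic two-spin systems up to the tree uniqueness threshold (Chen and Feng, 2024). The class $\mathcal G$ is closed under conditioning.

Call $\theta$ *admissible* if its width is at most $2\beta$. Such a model may be dense and may mix slowly. All its single-variable conditional probabilities are at least $b=1/(1+e^{2\beta})$. Throughout, constants and exponents of polynomials may depend on $d$, $\beta$ and $M$.

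### 3.2 The Class Is Not Convex

On a $d$-regular graph with $d\ge3$, put $s_i=2x_i-1$ and consider the two energies
$$-J\sum_{ij\in E}s_is_j\ \pm\ a\sum_is_i .$$
For any $J>0$, a large constant $a$ makes every influence at most $1/(2d)$. Both models then belong to $\mathcal G$, with $M=2$ and a suitable $\beta$. Their midpoint is the zero-field antiferromagnet. When $(d-1)\tanh J>1$, its partition function cannot be approximated efficiently unless NP = RP (Sly and Sun, 2012).

Thus every convex domain containing $\mathcal G$ includes models in which inference is hard. We need a weaker requirement than an accurate gradient.

### 3.3 Convergence under One-Sided Error

It is enough for the subgradient inequality to hold toward the solution $\theta^*$, with a relative error:
$$A(\theta)-A(\theta^*)\le(\theta-\theta^*)^\top\mathbb E\tilde\mu+\epsilon\|\theta-\theta^*\|_{1,2}^2+\zeta .\tag{2}$$

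**Theorem 1.** Suppose that $\theta^*\in\mathcal D$ and $\|\theta-\theta^*\|_{1,2}\le4\rho$ on $\mathcal D$. Suppose that, given the past, each $\tilde\mu_t\in[0,1]^m$ satisfies (2) at $\theta^{(t)}$ with $\zeta=\epsilon\rho^2$. Take $T\ge Cm\log(2/\delta)/(\epsilon\rho)^2$, for an absolute constant $C$, and $\alpha=4\rho/\sqrt{mT}$. With probability at least $1-\delta$, the average $\bar\theta$ of the first $T$ iterates satisfies
$$g(\bar\theta)\le g(\theta^*)+18\epsilon\rho^2 .$$

This is a standard calculation. The difficulty is to achieve (2) without knowing $\theta^*$ or its graph.

## 4 MAIN RESULTS

We give a polynomial-time oracle that satisfies (2) at every admissible $\theta$, for all $\theta^*\in\mathcal G$ at once.

### 4.1 A Variational Bound

For $K\ge2$, a *pseudo-distribution* $\nu$ of level $K$ is a family of laws on $\{0,1\}^N$, one for each set $N$ of at most $K$ variables, that agree on intersections. Let $\mu(\nu)$ be its vector of first and second moments.

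For $i\in N$, order $N$ uniformly at random and let $T$ be the set of predecessors of $i$. Write $H_\nu(x_i\mid x_T)$ for the conditional entropy, and define
$$\tilde H(\nu)=\sum_i\ \min_{N\ni i,\ |N|\le K}\mathbb E_T\,H_\nu(x_i\mid x_T),\qquad A_K(\theta)=\max_\nu\big\{\theta^\top\mu(\nu)+\tilde H(\nu)\big\}.$$
Conditional entropy is concave in the joint law, so $\tilde H$ is concave. For fixed $K$, the ellipsoid method finds a nearly optimal $\nu$ in polynomial time (Grötschel et al., 1988).

**Theorem 2.** For every $\epsilon'>0$ there is a $K$, independent of $p$, such that $A(\theta)\le A_K(\theta)$ for all $\theta$, and
$$A_K(\theta)\le A(\theta)+\epsilon'p\qquad\text{for all }\theta\in\mathcal G .$$

Relaxations by conditional entropies are due to Globerson and Jaakkola (2007); see also Poulin and Hastings (2011). Risteski (2016) analyzes a related hierarchy for dense models. Theorem 2 gives accuracy on arbitrary graphs of bounded degree, including expanders, for an entropy functional that does not refer to the graph.

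### 4.2 A Verifiable Bound

An error of $\epsilon'p$ is too large to locate the MLE. We therefore apply the relaxation only where local tests fail.

For a set $N$ of variables, put $o_i=\sum_{j\notin N}|\theta_{ij}|$. For a pinning $\tau$ inside $N$, let $\mathcal F_\theta(N,\tau)$ consist of the laws on $\{0,1\}^N$ proportional to
$$\exp\Big(\sum_{i\le j\in N}\theta_{ij}x_ix_j+\sum_{i\in N}\pm\,o_ix_i\Big),$$
conditioned on $\tau$, for all choices of signs. These are the extreme ways in which the outside can act on $N$.

**Test 1 (contraction).** A variable $v$ passes if there are disjoint sets $I\ni v$ and $S$, and a set $N\supseteq I\cup S$ with $|N|\le K_1$, such that:

- $\sum_{i\in I,\ j\notin I\cup S}|\theta_{ij}|\le1/10$;
- for every pinning $\tau$ inside $N\setminus\{v\}$, every $Q\in\mathcal F_\theta(N,(\tau,x_v=0))$ and every $Q'\in\mathcal F_\theta(N,(\tau,x_v=1))$, the marginals on $S$ satisfy $W(Q_S,Q'_S)\le1/4$.

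Let $B$ be the set of variables that fail Test 1.

**Test 2 (screening).** A variable $v$ passes if there is a set $N\ni v$, disjoint from $B$ and with $|N|\le K_2$, that has the following property. For every pinning $\tau$ inside $N\setminus\{v\}$, the log-odds of $x_v$ under any two members of $\mathcal F_\theta(N,\tau)$ differ by at most $\eta$.

Let $U\supseteq B$ be the set of variables that fail Test 2. Both tests take polynomial time by enumeration.

> **Algorithm 1 (gradient oracle).** Input: an admissible $\theta$ and $\zeta>0$.
>
> 1. Compute $B$ and $U$.
> 2. Pin $x_B=0$. Run random-scan Gibbs sampling to total variation error $\zeta/(12\beta p)$. Keep the values $z$ outside $U$.
> 3. Let $\theta^z$ be the parameter of the model on $U$ given $z$. Find a $\nu$ that attains $A_K(\theta^z)$ within $\zeta/2$.
> 4. Return the first and second moments $\tilde\mu$ obtained from $\nu$ on $U$ and the fixed values $z$ elsewhere.

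**Theorem 3.** There are constants $K_1,C_1$, and for each $\eta>0$ constants $K_2,C_2$, with the following property. Given $\epsilon'>0$, take $K$ from Theorem 2. Algorithm 1 runs in time polynomial in $p$ and $1/\zeta$. For every admissible $\theta$ and every $\theta^*\in\mathcal G$,
$$A(\theta)-A(\theta^*)\le(\theta-\theta^*)^\top\mathbb E\tilde\mu+\eta M_1|B|+\epsilon'|U|+\zeta,\tag{3}$$
where $M_1=4\beta e^{4\beta}K_1$. Moreover,
$$|B|\le C_1\|\theta-\theta^*\|_{1,2}^2,\qquad |U|\le C_2\|\theta-\theta^*\|_{1,2}^2 .\tag{4}$$
Hence (2) holds for any fixed $\epsilon>0$: first choose $\eta=\epsilon/(2M_1C_1)$, and then $\epsilon'=\epsilon/(2C_2)$.

The error terms in (3) can be read off at each iteration. When $U$ is empty, the oracle is ordinary Gibbs sampling with a certified number of steps.

## 5 PROOF SKETCH OF MAIN RESULTS

### 5.1 Accuracy of the Relaxation

The chain rule writes $\log P_\theta(x)$ as a sum of conditional log-probabilities, each nearly local under correlation decay. Such formulas are used by Gamarnik and Katz (2009) and, with random orders, by Austin and Podder (2018).

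The energy gives a second local expression for $\log P_\theta(x)$. Their equality is a global identity, so a pseudo-distribution need not respect it. On an expander, cutting the graph into small pieces does not help, because the boundaries are too large.

We use Green's theorem on a triangle of random pinnings to write the difference at each variable as the divergence of an antisymmetric flow. Correlation decay makes this flow nearly local. A local flow cancels under every pseudo-distribution, which gives Theorem 2.

### 5.2 Accuracy of the Oracle

Three lemmas describe the tests. The first two hold for every admissible $\theta$.

**Lemma 1.** For each $y\in\{0,1\}^B$, the law $P_\theta^{x_B=y}$ is $2K_1$-coupling independent, and its Gibbs sampler mixes in polynomial time. On the variables outside $B$,
$$W\big(P_\theta^{x_B=y},P_\theta^{x_B=0}\big)\le M_1|B| .$$

**Lemma 2.** Let $\pi$ and $P_{\theta,U^c}$ be the marginals outside $U$ of $P_\theta^{x_B=0}$ and $P_\theta$. Then $\mathrm{KL}(\pi\,\|\,P_{\theta,U^c})\le\eta M_1|B|$.

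**Lemma 3.** The constants can be chosen so that (4) holds, with $K_1$ and $C_1$ independent of $\eta$.

*Proof of Theorem 3.* For any parameter $\theta'$, let $c(\theta',z)$ be the part of its energy that involves only variables outside $U$. Then
$$\log P_{\theta'}(z)+A(\theta')=c(\theta',z)+A(\theta'^z),\qquad \theta'^\top\tilde\mu=c(\theta',z)+(\theta'^z)^\top\mu(\nu).$$
Apply the first part of Theorem 2 to $\theta^z$, and the second part to $\theta^{*z}\in\mathcal G$. This gives
$$\log P_\theta(z)+A(\theta)\le\theta^\top\tilde\mu+\tilde H(\nu)+\zeta/2,$$
$$\theta^{*\top}\tilde\mu+\tilde H(\nu)\le\log P_{\theta^*}(z)+A(\theta^*)+\epsilon'|U| .$$
Adding these inequalities,
$$A(\theta)-A(\theta^*)\le(\theta-\theta^*)^\top\tilde\mu+\log\frac{P_{\theta^*}(z)}{P_\theta(z)}+\epsilon'|U|+\zeta/2 .$$
For $z\sim\pi$, the logarithm has mean
$$\mathrm{KL}(\pi\|P_{\theta,U^c})-\mathrm{KL}(\pi\|P_{\theta^*,U^c})\le\eta M_1|B|$$
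by Lemma 2. Since $|(\theta-\theta^*)^\top\tilde\mu|\le3\beta p$, the sampling error adds at most $\zeta/2$. This proves (3). Lemma 1 gives the running time, and Lemma 3 gives (4). ∎

## 6 STRUCTURE LEARNING

The error in (2) shrinks with the distance to the solution, so we restart SPG on shrinking domains. Similar restarts appear in Agarwal et al. (2012). The next lemma converts objective values into distances.

**Lemma 4.** There is a constant $C_0\ge1$ such that the following holds for every admissible $\theta$, every $\Delta\in\mathbb R^m$, and every graph $E$ of degree at most $2d$. With $V=\mathrm{Var}_\theta(\Delta^\top\psi)$,
$$\sum_{ij\in E}\Delta_{ij}^2\le C_0V,\qquad \|\Delta^{\rm diag}\|_{1,2}\le\sqrt{C_0V}+\|\Delta^{\rm off}\|_{1,2}.$$

The last term appears because many weak edges can imitate a field. For this reason we update edges and fields separately.

Put $C_*=2^{14}dC_0$. For a current center $\vartheta$, let $\mathcal D(\rho_1,\rho_2)$ be the set of admissible $\theta\in\Theta$ with
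$$\|\theta^{\rm off}-\vartheta^{\rm off}\|_{1,2}\le\rho_1,\qquad\|\theta^{\rm diag}-\vartheta^{\rm diag}\|_{1,2}\le\rho_2 .$$
A *run* means SPG as in Theorem 1, at the current radius $\rho$, with Algorithm 1 as its oracle.

> **Algorithm 2 (restarted SPG).** Input: $\hat\mu$, $\lambda$ and $\gamma>0$.
>
> 1. Set $\vartheta=0$ and $\rho=\beta\sqrt p$.
> 2. While $\rho^2\ge C_*\gamma$:
>    - (a) Run on $\mathcal D(\rho,\rho)$ to get $\bar\theta$. Find a graph $E$ of degree at most $d$ that maximizes $\sum_{ij\in E}\bar\theta_{ij}^2$. Set $\vartheta^{\rm off}$ to the restriction of $\bar\theta$ to $E$.
>    - (b) Run on $\mathcal D(\rho/8,\rho)$. Set $\vartheta^{\rm diag}$ to the diagonal of the result.
>    - (c) Halve $\rho$.
> 3. Set $\rho=\sqrt{C_*\gamma}$ and run on $\mathcal D(\rho,\rho)$ to get $\tilde\theta$. Return $\tilde\theta$ and $\vartheta$.

The choice of $E$ is a weighted degree-constrained subgraph problem, which reduces to weighted matching. The algorithm stops if a domain is empty.

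### 6.1 Convergence

**Theorem 4.** Fix $\epsilon_0\in(0,1]$, and use the oracle with $\epsilon=\epsilon_0/(18C_*)$. Algorithm 2 runs in time polynomial in $p$, $1/\gamma$ and $\log(1/\delta)$. Suppose that some $\theta^*\in\mathcal G\cap\Theta$ satisfies
$$g(\theta^*)\le\inf_\Theta g+\gamma .$$
Then, with probability at least $1-\delta$,
$$g(\tilde\theta)\le g(\theta^*)+\epsilon_0\gamma,\qquad\|\vartheta-\theta^*\|_{1,2}\le2\sqrt{C_*\gamma},$$
and $\vartheta$ has degree at most $d$.

Three choices of $\theta^*$ give the main consequences.

**Corollary 1 (the MLE).** For any data and any $\lambda$ such that $\hat\theta\in\mathcal G$, the MLE can be computed to $\ell_2$ error $\zeta$ in time polynomial in $p$ and $1/\zeta$.

*Proof.* Take $\theta^*=\hat\theta$ and $\gamma=\zeta^2/(4C_*)$. ∎

**Corollary 2 (second moments suffice).** Every $\theta^*\in\mathcal G$, with unknown graph, can be recovered to $\ell_2$ error $\zeta$ in time polynomial in $p$ and $1/\zeta$ from its first and second moments. These need only be given to accuracy $\zeta^2/(8C_*\beta m)$.

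*Proof.* Take $\lambda=0$, $\Theta=[-\beta,\beta]^m$ and the same $\gamma$. On $\Theta$, convexity gives $g(\theta)-g(\theta^*)\ge(\nabla A(\theta^*)-\hat\mu)^\top(\theta-\theta^*)\ge-\gamma$. ∎

**Corollary 3 (no assumption on the MLE).** For any data and any fixed $\epsilon_0>0$, one can find in polynomial time a $\tilde\theta$ with $g(\tilde\theta)\le\min_{\mathcal G\cap\Theta}g+\epsilon_0p$.

*Proof.* For empirical moments, $g\ge0$. Also $0\in\mathcal G$ and $g(0)=p\log2$. So the minimizer over $\mathcal G\cap\Theta$ qualifies with $\gamma=p$. ∎

### 6.2 Verifying the Output

A user cannot know in advance whether $\hat\theta\in\mathcal G$, but can check the result. Let $\Theta=[-L,L]^m$. Suppose that $\vartheta$ is admissible and that all its variables pass Test 1. By Lemma 1 and Hoeffding's inequality, polynomially many Gibbs steps give, with high probability, a vector $s$ with $\|s-(\nabla A(\vartheta)-\hat\mu)\|_\infty\le\zeta$. Compute, one coordinate at a time,
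$$\Gamma=\max_{\theta\in\Theta}\big\{s^\top(\vartheta-\theta)+h(\vartheta)-h(\theta)\big\}+2Lm\zeta .$$

**Theorem 5.** For any data, $g(\vartheta)-g(\hat\theta)\le\Gamma$ whenever $s$ has the stated accuracy. If $\hat\theta\in\mathcal G$ and $\|\vartheta-\hat\theta\|_{1,2}<\min(\beta,C_1^{-1/2})$, then $\vartheta$ is admissible, all its variables pass Test 1, and
$$\Gamma\le4Lm\zeta+2(Lm+1)\|\vartheta-\hat\theta\|_1 .$$

### 6.3 Scope

The exponent in the running time depends on $d$, $\beta$, $M$ and $\epsilon_0$, and is large. These are complexity results, and we make no claim of practical speed. They concern binary pairwise models. They do not cover solutions known to satisfy only an operator norm condition, such as the spectral form of Dobrushin's condition in Geng et al.

## 7 CONCLUSION

Computing a sparse MLE does not require accurate gradients along the way. A one-sided inequality toward the solution is enough. When the solution is coupling independent, this inequality can be met in polynomial time even at parameters where inference is hard. Whether the same holds under spectral independence, or for unbounded degree, is left open.

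# Supplements

## A Proofs

### A.1 Proof of Theorem 1

Put $s_t=\tilde\mu_t-\hat\mu$, so $\|s_t\|_2^2\le m$. Optimality in (1) and Young's inequality give
$$s_t^\top(\theta^{(t)}-\theta^*)+h(\theta^{(t+1)})-h(\theta^*)\le\frac{\|\theta^{(t)}-\theta^*\|_2^2-\|\theta^{(t+1)}-\theta^*\|_2^2}{2\alpha}+\frac{\alpha m}2 .$$
The right side averages to at most $4\rho\sqrt{m/T}$. Replacing $h(\theta^{(t+1)})$ by $h(\theta^{(t)})$ changes the average by at most $8\rho\sqrt m/T$.

Replacing $s_t$ by its conditional mean introduces martingale differences bounded by $4\rho\sqrt m$. By Azuma's inequality, their average is at most $4\rho\sqrt{2m\log(1/\delta)/T}$ with probability at least $1-\delta$. For the stated $T$, these three quantities sum to at most $\epsilon\rho^2$.

After the replacements, (2) shows that the left side is at least $g(\theta^{(t)})-g(\theta^*)-17\epsilon\rho^2$. Convexity of $g$ finishes the proof. ∎

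### A.2 Consequences of Coupling Independence

The arguments in this subsection follow Chen, Feng, Guo, Zhang and Zou (2024).

Let $\theta\in\mathcal G$ and $P=P_\theta$. Let $N_\ell(v)$ and $S_\ell(v)$ be the ball and sphere of radius $\ell$ in its graph. Their sizes are at most $d^{\ell+1}$ and $d^\ell$.

**Decay of disagreements.** Let $D_\ell$ be the maximum, over $\tau$ and free $v$, of the distance $W$ between the marginals of $P^{\tau,x_v=0}$ and $P^{\tau,x_v=1}$ on the variables at distance at least $\ell$ from $v$. Then $D_\ell\le M$.

Let $\ell>2M$. An optimal coupling of the two full laws has at most $1/2$ expected disagreements on some sphere $S_k(v)$ with $1\le k\le2M$. The values on this sphere determine the conditional law beyond it. Changing them one at a time costs at most $D_{\ell-2M}$ per disagreement. Hence $D_\ell\le D_{\ell-2M}/2$.

We can therefore fix a sequence $\xi_\ell=Ce^{-c\ell}$, depending only on $d,\beta,M$, with
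$$\xi_\ell\ge2(1+\ell\log d)\,D_\ell/b .$$

**Random pinnings.** For free variables $v\ne u$, define
$$J^\tau_{vu}(a,a')=\log\frac{P^\tau(x_v=a,\,x_u=a')}{P^\tau(x_v=a)\,P^\tau(x_u=a')},\qquad\iota^\tau_{vu}=\max_{a,a'}|J^\tau_{vu}(a,a')| .$$
Conditional probabilities are at least $b$, so
$$\iota^\tau_{vu}\le b^{-1}\big|P^{\tau,x_v=1}(x_u=1)-P^{\tau,x_v=0}(x_u=1)\big| .$$
The sum of $\iota^\tau_{vu}$ over the free $u\in S_\ell(v)$ is thus at most $D_\ell/b$.

Now let $\omega$ be a random pinning that treats variables independently, leaves $v$ free, and leaves each member of $S_\ell(v)$ free with probability $\phi$. Write $\omega\setminus u$ for $\omega$ with $u$ freed. By independence,
$$\mathbb E\,\iota_{vu}^{\omega\setminus u}=\phi^{-1}\,\mathbb E\big[\mathbf 1\{u\text{ free}\}\,\iota^\omega_{vu}\big].$$
Each term is also at most $D_\ell/b$. Therefore
$$\sum_{u\in S_\ell(v)}\mathbb E\,\iota^{\omega\setminus u}_{vu}\le\frac{D_\ell}b\min\big(\phi^{-1},d^\ell\big).\tag{5}$$
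The integral of the right side over $\phi\in[0,1]$ is at most $\xi_\ell/2$.

**Spatial mixing.** If $\tau$ and $\tau'$ leave $v$ free and coincide on $N_{\ell-1}(v)$, then
$$\big|\log P^\tau(x_v=a)-\log P^{\tau'}(x_v=a)\big|\le\xi_\ell .\tag{6}$$

To see this, let $\tau_0$ be their common restriction to $N_{\ell-1}(v)$, and fix values $y$ on $S_\ell(v)$. Let $\omega$ extend $\tau_0$ by pinning each $u\in S_\ell(v)$ to $y_u$ independently with probability $t$. Then
$$\frac{d}{dt}\,\mathbb E\log P^\omega(x_v=a)=\sum_{u\in S_\ell(v)}\mathbb E\,J_{vu}^{\omega\setminus u}(a,y_u).$$
By (5), $\log P^{\tau_0,y}(x_v=a)$ is within $\xi_\ell/2$ of $\log P^{\tau_0}(x_v=a)$. By the Markov property, both probabilities in (6) are averages of $P^{\tau_0,y}(x_v=a)$ over $y$. This proves (6).

### A.3 Proof of Theorem 2

Let $\nu$ consist of the marginals of $P_\theta$. Expand the entropy of $P_\theta$ by the chain rule in a uniformly random order. Dropping conditioning variables can only increase each term. So $\tilde H(\nu)\ge H(P_\theta)$, and $A_K(\theta)\ge A(\theta)$.

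Now let $\theta\in\mathcal G$ and $P=P_\theta$. Define
$$F_i(x)=\int_0^1\mathbb E_T\log P(x_i\mid x_T)\,dt,\qquad e_i(x)=x_i\Big(\theta_{ii}+\frac12\sum_{j\ne i}\theta_{ij}x_j\Big),$$
where $T$ contains each $j\ne i$ independently with probability $t$. After integration over $t$, this is the law of the predecessors of $i$ in a random order. Hence
$$\sum_iF_i(0)=\log P(0)=-A(\theta),\qquad\sum_ie_i(x)=\theta^\top\psi(x).$$

**Step 1: a flow identity.** Fix $x$, and write $X$ for a sample from $P$. For $t,s\ge0$ with $t+s\le1$, let $\omega$ treat the variables independently. It pins $u$ to $x_u$ with probability $t$, pins it to $0$ with probability $s$, and otherwise leaves it free. Put
$$\mathsf a(t,s)=\mathbb E\log P^{\omega\setminus i}(X_i=x_i),\qquad\mathsf b(t,s)=\mathbb E\log P^{\omega\setminus i}(X_i=0).$$
These are polynomials in $(t,s)$. Differentiating the product measure gives
$$\partial_t\mathsf b=\sum_{u\ne i}\mathbb E\,J_{iu}^{\omega\setminus\{i,u\}}(0,x_u),\qquad\partial_s\mathsf a=\sum_{u\ne i}\mathbb E\,J_{iu}^{\omega\setminus\{i,u\}}(x_i,0).$$
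Integrating over the triangle, define
$$\Phi_{iu}(x)=\iint\mathbb E\Big[J_{iu}^{\omega\setminus\{i,u\}}(0,x_u)-J_{iu}^{\omega\setminus\{i,u\}}(x_i,0)\Big]\,dt\,ds .$$
Since $J_{iu}(a,a')=J_{ui}(a',a)$, we have $\Phi_{iu}=-\Phi_{ui}$.

Now integrate $\mathsf a\,dt+\mathsf b\,ds$ counterclockwise around the triangle.

- The side $s=0$ contributes $F_i(x)$.
- On the side $t+s=1$, all other variables are pinned, so $\mathsf a-\mathsf b=x_i(\theta_{ii}+t\sum_{j\ne i}\theta_{ij}x_j)$. This side contributes $-e_i(x)$.
- The side $t=0$ contributes $-F_i(0)$.

Green's theorem gives
$$e_i(x)-F_i(x)+\sum_{u\ne i}\Phi_{iu}(x)=-F_i(0).\tag{7}$$

**Step 2: localization.** We change (7) in three ways, using radii $r$ and $R$.

First, discard the $u$ outside $N_r(i)$. Area on the triangle gives $\phi=1-t-s$ a density of at most one. So (5) yields $\sum_{u\in S_\ell(i)}|\Phi_{iu}(x)|\le\xi_\ell$. Variables in other components contribute zero. The error is at most $\sum_{\ell>r}\xi_\ell$.

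Second, replace $F_i$ by $\tilde F_i$, defined with $T\cap N_R(i)$ in place of $T$. By (6), the error is at most $\xi_R$.

Third, replace $\Phi_{iu}(x)$ by $\tilde\Phi_{iu}(x)$, its value after $x$ is set to zero outside $N_R(i)\cup N_R(u)$. This keeps antisymmetry. Each $J_{iu}$ is a difference of two conditional log-probabilities of $X_i$, so by (6) it changes by at most $2\xi_R$. The triangle has area $1/2$, and therefore $|\Phi_{iu}-\tilde\Phi_{iu}|\le2\xi_R$.

Choose $r$, and then $R$, so that $\sum_{\ell>r}\xi_\ell+(1+2d^{r+1})\xi_R\le\epsilon'$. For every $x$,
$$e_i(x)-\tilde F_i(x)+\sum_{u\in N_r(i)\setminus\{i\}}\tilde\Phi_{iu}(x)\le-F_i(0)+\epsilon' .\tag{8}$$
The left side depends only on the variables in $N_{R+r}(i)$.

**Step 3: summation.** Take $K=d^{R+r+1}$, and let $\nu$ be any pseudo-distribution of level $K$. Take the expectation of (8) under the law that $\nu$ assigns to $N_{R+r}(i)$, and sum over $i$. The flow terms cancel by consistency and antisymmetry. Thus
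$$\theta^\top\mu(\nu)-\sum_i\mathbb E_\nu\tilde F_i\le A(\theta)+\epsilon'p .$$
For $T\subseteq N_R(i)\setminus\{i\}$, Gibbs' inequality gives $H_\nu(x_i\mid x_T)\le-\mathbb E_\nu\log P(x_i\mid x_T)$. Choosing $N=N_R(i)$ in the definition of $\tilde H$ shows that $\tilde H(\nu)\le-\sum_i\mathbb E_\nu\tilde F_i$. ∎

### A.4 Proof of Lemma 1

Test 1 is a finite-size criterion in the spirit of Dobrushin and Shlosman (1985). The recursion below adapts that of Chen, Liu, Mani and Moitra (2023) to allow dense perturbations.

We first record the **mixture property**: if a pinning $\sigma$ restricts to $\tau$ on $N$, then the marginal of $P^\sigma_\theta$ on $N$ is a mixture of members of $\mathcal F_\theta(N,\tau)$. Indeed, given the variables outside $N$, each $i\in N$ receives a field $f_i\in[-o_i,o_i]$. On $\{0,1\}$, the function $e^{f_ix_i}$ is a convex combination of $e^{o_ix_i}$ and $e^{-o_ix_i}$.

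Let $M'\le p$ be the maximum of $W(P_\theta^{\sigma,x_v=0},P_\theta^{\sigma,x_v=1})$ over all $\sigma$ that pin at least $B$ and all free $v$.

**Effect of a field.** Let $P'=P^\sigma_\theta$ for such a $\sigma$, and let $P''\propto e^{w^\top x}P'$. Here $w$ is supported on free variables and $\|w\|_1\le a$. We claim that
$$W(P',P'')\le ae^{2a}M'.\tag{9}$$
Let $G$ be 1-Lipschitz. Pinning one more variable changes its mean by at most $M'$. Hence $|\mathrm{Cov}_{P'}(\prod_{j\in T}x_j,G)|\le|T|M'$. Expanding $e^{w^\top x}=\sum_T\prod_{j\in T}(e^{w_j}-1)x_j$ gives
$$\big|\mathrm{Cov}_{P'}(e^{w^\top x},G)\big|\le M'\sum_T|T|\prod_{j\in T}\big(e^{|w_j|}-1\big)\le ae^aM'.$$
Dividing by $\mathbb E_{P'}e^{w^\top x}\ge e^{-a}$ proves (9).

**Recursion.** Fix $\sigma$ and $v$ as above, and let $I,S,N$ witness Test 1 at $v$. By the mixture property and convexity of $W$, the two laws on $I\cup S$ have a coupling $(y,y')$ with at most $1/4$ expected disagreements on $S$.

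Given $(y,y')$, compare the conditional laws of the remaining variables. First change $y_I$ to $y'_I$. This applies a field of $\ell_1$ norm at most $1/10$, and costs at most $M'/4$ by (9). Then change the disagreeing variables in $S$ one at a time. They lie outside $B$, so each costs at most $M'$.

Counting also the disagreements in $I\cup S$, we obtain
$$M'\le K_1+M'/4+M'/4,$$
so $M'\le2K_1$.

Changing one pinned value in $B$ applies a field of norm at most $2\beta$. By (9), this costs at most $M_1$. The last claim of the lemma follows.

**Mixing.** We use Theorem 1.3 of Anari et al. (2020). For a law on $\{0,1\}^n$, its influence matrix has zero diagonal and entries $P(x_j=1\mid x_i=1)-P(x_j=1\mid x_i=0)$. Suppose its largest eigenvalue is at most $\eta_k$ under every pinning of $k$ variables. Then random-scan Gibbs sampling has spectral gap at least
$$\frac1n\prod_{k=0}^{n-2}\Big(1-\frac{\eta_k}{n-k-1}\Big).$$
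Here the absolute row sums give $\eta_k\le\min\{2K_1,(1-2b)(n-k-1)\}$. The gap is therefore at least $c\,p^{-4K_1-1}$. Every state has probability at least $b^p$, so $\mathrm{poly}(p)\log(2/\zeta)$ steps give total variation error $\zeta$. ∎

### A.5 Proof of Lemma 2

Let $\pi_y$ be the marginal of $P_\theta^{x_B=y}$ outside $U$. Then $\pi=\pi_0$, and $P_{\theta,U^c}$ is a mixture of the $\pi_y$. By convexity, it suffices to bound $\mathrm{KL}(\pi_0\|\pi_y)$ for each $y$.

Put $G=\log(\pi_0/\pi_y)$, and let $v\notin U$. Flipping $x_v$ changes $G$ by the difference of two conditional log-odds of $x_v$. The two pinnings differ only on $B$, so they coincide on the set $N$ that witnesses Test 2 at $v$. By the mixture property, the log-odds differ by at most $\eta$.

Thus $G$ is $\eta$-Lipschitz. By Lemma 1,
$$\mathrm{KL}(\pi_0\|\pi_y)+\mathrm{KL}(\pi_y\|\pi_0)=\mathbb E_{\pi_0}G-\mathbb E_{\pi_y}G\le\eta M_1|B| .\qquad∎$$

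### A.6 Proof of Lemma 3

Balls and spheres refer to the graph of $\theta^*$, and $\Delta=\theta-\theta^*$. We use two observations about $N=N_R(v)$.

(i) Under $\theta^*$, we have $o_i=0$ unless $i\in S_R(v)$. So every member of $\mathcal F_{\theta^*}(N,\tau)$ is a mixture of the marginals of $P_{\theta^*}^{\tau,y}$, where $y$ pins the remaining free variables of $S_R(v)$.

(ii) Suppose $\|\Delta_i\|_1\le\kappa$ for all $i\in N$. Corresponding members of $\mathcal F_\theta$ and $\mathcal F_{\theta^*}$ then have exponents within $|N|\kappa$ of each other. Their total variation distance, and the difference of their log-odds at a free variable, are at most $2|N|\kappa$.

**Test 1.** Choose $r$ with $\xi_r\le1/12$, and then $R>r$ with $d^{2r}\xi_{R-r}\le1/24$. Put $K_1=d^{R+1}$, and take
$$I=N_{r-1}(v),\qquad S=S_r(v),\qquad N=N_R(v).$$
Reveal the free variables of $S$ one at a time and apply (6). This shows that adding the pinning $y$ changes the law on $S$ by at most $d^r\xi_{R-r}$ in total variation, and hence by at most $1/24$ in $W$. By (i), the distances in Test 1 under $\theta^*$ are at most $D_r+2/24\le1/6$. The sum in the first condition of the test is zero.

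Take $\kappa=1/(120K_1^2)$. If $\|\Delta_i\|_1\le\kappa$ on $N$, then by (ii) the distances under $\theta$ are at most $1/6+4K_1^2\kappa=1/5$. The sum is at most $K_1\kappa<1/10$. So $v$ passes.

At most $\|\Delta\|_{1,2}^2/\kappa^2$ rows have norm above $\kappa$, and each lies in at most $K_1$ balls of radius $R$. Thus $C_1=K_1/\kappa^2$ works.

**Test 2.** Choose $R'$ with $\xi_{R'}\le\eta/4$. Put $K_2=d^{R'+1}$, $\kappa'=\eta/(16K_2)$ and $N=N_{R'}(v)$. By (i) and (6), the log-odds in Test 2 differ by at most $\eta/2$ under $\theta^*$. If $\|\Delta_i\|_1\le\kappa'$ on $N$, then by (ii) they differ by at most $3\eta/4$ under $\theta$.

So $v$ passes unless $N$ meets $B$ or contains a row with $\|\Delta_i\|_1>\kappa'$. Thus $C_2=K_2(C_1+\kappa'^{-2})$ works.

Both arguments leave a margin, so the tests need only be evaluated to constant numerical precision. ∎

### A.7 Proof of Lemma 4

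For a set $e$ of one or two variables, put
$$\chi_e(x)=\frac{\prod_{i\in e}(2x_i-1)}{P_\theta(x_e\mid x_{-e})}.$$
Then $|\chi_e|\le b^{-2}$. For every function $G$, we have $\mathbb E[\chi_eG]=\mathbb E[\partial_eG]$, where $\partial_e$ is the iterated discrete difference in the variables of $e$. In particular, $\mathbb E\chi_e=0$.

Let $e,e'$ be disjoint and $i\in e$. Flipping $x_i$ changes $\log P_\theta(x_{e'}\mid x_{-e'})$ by at most $\sum_{k\in e'}|\theta_{ik}|$. Hence
$$|\mathbb E[\chi_e\chi_{e'}]|=|\mathbb E\,\partial_e\chi_{e'}|\le2b^{-2}\sum_{k\in e'}|\theta_{ik}| .$$
Consider a family of such sets that covers each variable at most $2d$ times. The Gram matrix of its $\chi_e$ has absolute row sums at most $C_0=4db^{-4}+8d\beta b^{-2}$, and so has operator norm at most $C_0$. Therefore
$$\sum_e\big(\mathbb E[\chi_eG]\big)^2\le C_0\,\mathrm{Var}\,G .$$

Take $G=\Delta^\top\psi$. For the edges of $E$, we have $\mathbb E[\chi_{ij}G]=\Delta_{ij}$, which gives the first claim. For the singletons, $\mathbb E[\chi_iG]=\Delta_{ii}+\sum_{j\ne i}\Delta_{ij}\mathbb Ex_j$. The triangle inequality gives the second claim. ∎

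### A.8 Proof of Theorem 4

There are $O(\log(2+p/\gamma))$ runs, each with $\rho^2\ge C_*\gamma$. Divide $\delta$ equally among them. Theorems 1 and 3 give the running time.

We show that, as long as the runs succeed, each round starts with
$$\|\vartheta^{\rm off}-\theta^{*\rm off}\|_{1,2}\le\rho,\qquad\|\vartheta^{\rm diag}-\theta^{*\rm diag}\|_{1,2}\le\rho .\tag{10}$$
This holds initially, because $\theta^*$ has width at most $\beta$.

Consider a run whose domain contains $\theta^*$. Both radii are at most $\rho$, so Theorem 1 applies and gives $g(\bar\theta)\le g(\theta^*)+18\epsilon\rho^2$. The midpoint of $\bar\theta$ and $\theta^*$ lies in $\Theta$, where $g\ge g(\theta^*)-\gamma$. Since $h$ is convex,
$$\frac{A(\bar\theta)+A(\theta^*)}2-A\Big(\frac{\bar\theta+\theta^*}2\Big)\le\gamma+9\epsilon\rho^2\le\frac{2\rho^2}{C_*}.$$
Put $\Delta=\bar\theta-\theta^*$. The left side is at least one eighth of the minimum of $\mathrm{Var}_\theta(\Delta^\top\psi)$ along the segment, which is admissible. Lemma 4 therefore applies with
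$$C_0V\le\frac{16C_0\rho^2}{C_*}=\frac{\rho^2}{1024\,d}.\tag{11}$$

**Step (a).** By (10), the domain contains $\theta^*$. Let $E^*$ be the graph of $\theta^*$. Maximality of $E$ gives
$$\|\bar\theta_{E^*\setminus E}\|_2\le\|\bar\theta_{E\setminus E^*}\|_2=\|\Delta_{E\setminus E^*}\|_2 .$$
The new center thus satisfies
$$\|\vartheta^{\rm off}-\theta^{*\rm off}\|_2\le2\|\Delta_{E\cup E^*}\|_2\le2\sqrt{C_0V}.$$
This difference has degree at most $2d$, so its $\|\cdot\|_{1,2}$ norm is at most $2\sqrt d$ times its $\ell_2$ norm. By (11), $\|\vartheta^{\rm off}-\theta^{*\rm off}\|_{1,2}\le\rho/8$.

**Step (b).** The domain $\mathcal D(\rho/8,\rho)$ now contains $\theta^*$. For the output of this run, $\|\Delta^{\rm off}\|_{1,2}\le\rho/4$ by the definition of the domain. Lemma 4 and (11) give $\|\Delta^{\rm diag}\|_{1,2}\le\rho/2$. So (10) holds after $\rho$ is halved.

When the loop ends, (10) holds with $\rho=\sqrt{C_*\gamma}$, which gives the bound on $\vartheta$. The last run gives
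$$g(\tilde\theta)\le g(\theta^*)+18\epsilon C_*\gamma=g(\theta^*)+\epsilon_0\gamma .\qquad∎$$

### A.9 Proof of Theorem 5

By convexity,
$$g(\vartheta)-g(\hat\theta)\le(\nabla A(\vartheta)-\hat\mu)^\top(\vartheta-\hat\theta)+h(\vartheta)-h(\hat\theta).$$
Since $\|\vartheta-\hat\theta\|_1\le2Lm$, the right side is at most $\Gamma$.

Under the additional hypotheses, $\vartheta$ has width at most $2\beta$, and (4) gives $|B|<1$. Put $\hat s=\nabla A(\hat\theta)-\hat\mu$ and $a=\|\vartheta-\hat\theta\|_1$. The entries of $\nabla^2A$ are bounded by one, so $\|s-\hat s\|_\infty\le\zeta+a$. Optimality of $\hat\theta$ gives
$$\hat s^\top(\hat\theta-\theta)+h(\hat\theta)-h(\theta)\le0\qquad\text{for all }\theta\in\Theta .$$
Replacing $\hat\theta$ by $\vartheta$ in this expression adds at most $2a$. Replacing $\hat s$ by $s$ then adds at most $2Lm(\zeta+a)$. The bound on $\Gamma$ follows. ∎
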